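\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nt}{\bar n}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Distribution-free calibration of ranked lists:\\ minimax rates, confidence intervals and prediction sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

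\begin{document}
\maketitle

\begin{abstract}
Injective recalibration maps are popular because they create no ties, but Gupta, Podkopaev and Ramdas showed that they cannot be calibrated without distributional assumptions. We ask whether the ordering given by a score can be kept all the same. A batch of $m$ test points is published in the exact order of their scores, each with a probability learnt from $n$ labeled points, and the probabilities must be calibrated given the entire list. We show that the distribution-free minimax error has order $\min\{1,\,m^{1/3}n^{-1/2},\,m^{1/6}n^{-1/3}\}$, and we determine its order for every amount of additional unlabeled data. The cube roots arise because the published probabilities leak information about the scores. An optimal method limits this leak by ignoring the scores of a secret subset of the test points. Calibration is thus possible exactly when $m=o(n^2)$. Confidence intervals reach further: they can be valid and consistent for all distributions exactly when $m=o(n^4)$. For much longer lists they turn into prediction sets.
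\end{abstract}

\tableofcontents

\section{Introduction}
Let $f:\Xcal\to[0,1]$ be a scoring function for a binary label $Y$. A score is commonly put to two uses. It orders cases, as in a triage queue or a list of loan applications, and after recalibration it is read as a probability. The second use is justified if the recalibrated predictor $h$ satisfies
\begin{equation}\label{eq:calib}
\E[Y\mid h(X)]\approx h(X).
\end{equation}
\citet[Theorem 3]{gpr} exposed a conflict between these uses. No injective transformation of $f$, such as Platt or temperature scaling, can guarantee \eqref{eq:calib} for all distributions. Histogram binning can, but it erases the order within each bin.

However, an injective map discloses the exact value of every score, which is more than an ordering of finitely many cases requires. This suggests a question. \emph{How many test points can be published in the exact order of their scores, together with probabilities that are calibrated given everything published?} We answer it for calibration and for confidence intervals (CIs), and we locate the point at which CIs become prediction sets (PSs).

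\textbf{Ranked-list setup.} The score $f$ is fixed. The data $\Dcal$ consist of $n\ge1$ labeled points and $N\ge0$ unlabeled points, where $N=0$ is the usual post-hoc setting. There are also $m\ge 1$ test points, whose labels are not observed. All $\nt:=m+n+N$ points are drawn i.i.d.\ from an arbitrary distribution $P$. Each point carries an independent uniform variable that breaks ties in the score. The \emph{ranking} $\pi$ lists the test points in increasing order of score, and $Y_{(r)}$ is the label of the point of rank $r\in[m]:=\{1,\dots,m\}$. We write $R$ for an independent uniform element of $[m]$. An algorithm may use $f$, $\Dcal$, the test features and private randomness, and is assumed measurable. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

We draw on ideas of \citet{barber}, \citet{gr} and \citet{lb}. Further sources are credited where they are used and in Section~\ref{sec:related}. The Appendix contains the proofs.

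\section{Calibration and confidence intervals for a ranked list}

\subsection{Listwise calibration}
A calibration algorithm outputs $H\in[0,1]^m$, where $H_r$ is its forecast for the point of rank $r$. A reader of the list sees both $\pi$ and $H$, so we condition on both. We also condition on $\Dcal$, as one does when treating a learnt predictor as a fixed function.

\begin{definition}[Listwise calibration error]
Let $\Ocal=(\Dcal,\pi,H)$ and $\theta_r=\E[Y_{(r)}\mid\Ocal]$. For $q\in\{1,2\}$, define
\[
\Err_q=\big(\E|\theta_R-H_R|^q\big)^{1/q}.
\]
Given a sequence $m=m_n$, an algorithm is \emph{distribution-free asymptotically listwise calibrated} if $\sup_{f,P}\Err_1\to0$ as $n\to\infty$.
\end{definition}

For $m=1$, $\Err_1$ is the mean of the usual expected calibration error (ECE). In general,
\[
\Err_1=\sup_{w}\ \frac1m\,\E\sum_{r=1}^m w_r(\Ocal)\,(Y_{(r)}-H_r),
\]
where the supremum is over functions with $|w_r|\le1$. Hence a reader may select items by any rule based on the list, and the forecasts will predict the number of positives selected with bias at most $m\,\Err_1$.

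The definition admits no trivial solution. If $H$ is obtained by applying an injective map to the scores, then $\Err_1$ is the mean ECE of that map, and the impossibility result of \citet{gpr} applies. A constant forecast generally fails too, since the rank is informative. Indeed,
\[
\E(Y_{(R)}-H_R)^2=\E(Y_{(R)}-\theta_R)^2+\Err_2^2\le\min_{g:[m]\to[0,1]}\E\big(Y_{(R)}-g(R)\big)^2+\Err_2^2,
\]
so a calibrated list is automatically about as accurate as the best function of the rank. We do not require $H_r$ to increase with $r$, because the true probabilities need not increase with the score.

\subsection{Confidence intervals with respect to a ranking}
The next definition adapts the CIs `with respect to $f$' of \citet{gpr}, with the published list in the role of $f$.

\begin{definition}[Listwise CI]
Suppose an algorithm outputs intervals $C_1,\dots,C_m\subseteq\mathbb{R}$. Let $\Ocal=(\Dcal,\pi,C_1,\dots,C_m)$ and $\theta_r=\E[Y_{(r)}\mid\Ocal]$. The algorithm is a \emph{distribution-free listwise $(1-\alpha)$-CI} if
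\[
\Prob(\theta_R\in C_R)\ge1-\alpha\quad\text{for every } f,P.
\]
Given a sequence $m=m_n$, it is \emph{consistent} if its expected width $\E|C_R|$ tends to $0$ for every fixed $f$ and $P$.
\end{definition}

By Markov's inequality, a uniform bound $\Err_1\le\eps$ yields the CI $[H_r-\eps/\alpha,H_r+\eps/\alpha]$. So asymptotic calibration implies a consistent CI. We will see that the converse fails.

\subsection{How long can the list be?}
Existing tools give a partial answer. With $B\gg m$ bins of equal mass, most test points are alone in their bins, and their ranks then add nothing to their bin identities. Binning is calibrated for $B\ll n$ \citep{gpr,gr}, and CIs for bin means can shrink for $B\ll n^2$ \citep{lb}. This route stops at $m=o(n)$ for calibration and at $m=o(n^2)$ for CIs.

The true thresholds are the squares of these (Table~\ref{tab:regimes}). Our main result is finer. For all $m,n,N$, the minimax listwise calibration error is within universal constant factors of
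\begin{equation}\label{eq:rate}
\eps^\star(m,n,N):=\min\left\{1,\ \Big(\frac{\sqrt m}{n}\Big)^{1/2}+\Big(\frac{m}{n\sqrt{\nt}}\Big)^{1/3}\right\}.
\end{equation}
The first term is easy to anticipate. A rank locates the quantile of a score to within about $m^{-1/2}$, so a ranking resembles a partition into $\sqrt m$ bins. The second term shows where this resemblance breaks down. When $N=0$ and $m\le n^2$, it is the dominant term up to a constant factor.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Length of the list & Asymptotic calibration & Distribution-free CIs\\
\hline
$m\ll n^2$ & possible & shrink uniformly over $P$\\
$n^2\lesssim m\ll n^4$ & impossible & shrink for each $P$\\
$m\gg n^4$ & impossible & are approximate PSs\\
\hline
\end{tabular}
\caption{The three regimes. The last entry concerns score-based methods and nonatomic scores.}
\label{tab:regimes}
\end{table}

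\section{Impossibility results for ranked lists}\label{sec:lower}

\subsection{A lower bound for listwise calibration}

\begin{theorem}\label{thm:lower}
Let $\Xcal=[0,1]$ and $f(x)=x$. For all $m,n\ge1$, all $N\ge0$ and every algorithm,
\[
\sup_P\Err_1\gtrsim\eps^\star(m,n,N).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Informally, suppose that a reader who knows $P$ can infer each test score from the list to within a window containing about $\sigma$ test points. The algorithm faces two sources of error.

If $\sigma$ is small, the reader can tell apart $m/\sigma$ regions of scores. The algorithm has to estimate a label probability in each, at a cost of $\sqrt{m/(n\sigma)}$.

If $\sigma$ is large, the position of a point inside its window matters. The conditional law of that position depends on the score distribution, which the algorithm knows only from $\nt$ samples. This uncertainty tilts the law by about $\sigma/\sqrt{\nt}$.

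The two costs balance at $\sigma=(m\nt/n)^{1/3}$, which gives the second term in \eqref{eq:rate}. The main difficulty is that an algorithm might shape the reader's uncertainty so that the tilt cancels. We rule this out with a regression function that oscillates at many frequencies along a short stretch of the list. Nearby order statistics move almost rigidly together, so a single shape would have to cancel all these frequencies at once.

\subsection{Relating confidence intervals and prediction sets}
For nonatomic scores, a distribution-free CI with respect to $f$ must also cover the label \citep{vgs,barber,gpr}. The same phenomenon appears for rankings, once the list is long enough.

\begin{theorem}\label{thm:ps}
Fix $\alpha\in(0,1/2)$, sequences $m=m_n$ and $N=N_n$, and a distribution-free listwise $(1-\alpha)$-CI that uses the features only through their scores. Fix $f$ and $P$ such that the law of $f(X)$ is nonatomic.
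\begin{enumerate}
\item[(a)] If $m/n^4\to\infty$, then for every $\gamma>0$ the sets $S_r=\{y\in\{0,1\}:\mathrm{dist}(y,C_r)\le\gamma\}$ satisfy
\[
\liminf_{n\to\infty}\Prob(Y_{(R)}\in S_R)\ge1-\alpha.
\]
\item[(b)] If $\limsup m/n^4>0$ and $P(Y=1\mid X)\equiv1/2$, then $\limsup\E|C_R|>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ps}. When $f(x)=x$, every algorithm uses only the scores. Part (b) therefore shows that no listwise CI is consistent unless $m=o(n^4)$, however much unlabeled data is available.

\section{Achieving distribution-free listwise guarantees}\label{sec:upper}

\subsection{Optimal calibration by masked binning}
Knowing how many test points fall in each bin tells the algorithm where each rank sits among the labeled points. But forecasts computed from these counts can pass them on to the reader, who then resolves the scores more finely than the bins do. We blur the counts by leaving out $k$ test points and imputing their bins. The omitted points still appear at their correct places in the ranking.

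\emph{Masked binning}, with an integer parameter $0\le k\le m/2$, proceeds as follows.
\begin{enumerate}
\item \textbf{Bin.} Let $B=\min\{m,\lfloor(n+1)/2\rfloor\}$, $t=\lfloor(n+1)/B\rfloor$ and $s=t-1\ge1$. Keep the first $Bt-1$ labeled points, and use those of ranks $t,2t,\dots,(B-1)t$ among them as bin boundaries. Each bin has $s$ of the kept points in its interior.

\item \textbf{Mask.} Choose $k$ test points uniformly at random and keep the choice secret. Let $c_b^0$ be the number of the other test points in bin $b$, and $u_b$ the number of unlabeled points of $\Dcal$ in it. Put
\[
\widehat p_b=(t+c_b^0+u_b)/n_*,\qquad n_*=Bt+m-k+N.
\]

\item \textbf{Estimate.} For $1\le j\le c$, define $\widehat e(b,j,c)$ as follows. If $c\le s$, form $\lfloor s/c\rfloor$ disjoint groups of size $c$ from the interior points of bin $b$, taken in their original sample order. Average, over the groups, the label of the $j$-th lowest point. If $c>s$, use the average of all $s$ labels.

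\item \textbf{Impute.} Let $M\sim\mathrm{Multinomial}(k,\widehat p)$ and $c_b=c_b^0+M_b$. If the bins held $c_1,\dots,c_B$ test points, rank $r$ would be the $j$-th lowest of $c=c_b$ points in some bin $b$. Let $Q_r$ be the law of this triple $(b,j,c)$, and output
\[
H_r=\sum_{b,j,c}Q_r(b,j,c)\,\widehat e(b,j,c).
\]
\end{enumerate}
Each $Q_r(b,j,c)$ is a trinomial probability, so $H$ can be computed in polynomial time.

\begin{theorem}\label{thm:upper}
For every $f$ and $P$, masked binning satisfies
\[
\Err_2^2\lesssim\frac k{\nt}+\frac{m}{n\sqrt{k+1}}.
\]
In particular, $k=\lfloor\min\{m/2,(m\nt/n)^{2/3}\}\rfloor$ gives $\Err_2\lesssim\eps^\star(m,n,N)$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Masking blurs positions by about $\sigma=\sqrt k$ ranks, so the two terms are the squares of the two costs described after Theorem~\ref{thm:lower}. Since $\Err_1\le\Err_2$, Theorems~\ref{thm:lower} and~\ref{thm:upper} combine as follows.

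\begin{corollary}
For $q\in\{1,2\}$, the minimax value of $\Err_q$ has order $\eps^\star(m,n,N)$. Asymptotic listwise calibration is possible if and only if $m=o(n^2)$. When $N=0$, the minimax error has order
\[
\min\big\{1,\ m^{1/3}n^{-1/2},\ m^{1/6}n^{-1/3}\big\}.
\]
\end{corollary}

In other words, without unlabeled data, a small error $\eps$ takes on the order of $\min\{m^{2/3}/\eps^2,\ m^{1/2}/\eps^3\}$ labels. With $N\gtrsim n\sqrt m$ unlabeled points, this falls to $m^{1/2}/\eps^2$. Unlabeled data thus improve the rate but do not move the threshold.

\subsection{Confidence intervals beyond the calibration threshold}
A CI may be wide on difficult distributions, provided it can detect them. Detection needs fewer labels than estimation, and this allows much longer lists.

\begin{theorem}\label{thm:ci}
Let $\alpha\in(0,1)$, $N=0$ and $m=m_n=o(n^4)$. There is a consistent distribution-free listwise $(1-\alpha)$-CI.
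\end{theorem}

The construction and proof are in Appendix~\ref{app:ci}. As in \citet{lb}, we measure the error of a pilot estimate from pairs of labeled points that share a cell. Here we may need far more than $n$ cells, so they are cut out by test scores. A secret shift of the cut points prevents the intervals from revealing which ranks they occupy. Together with Theorem~\ref{thm:ps}(b), this shows that for $\alpha<1/2$ consistent CIs exist if and only if $m=o(n^4)$.

\section{Other related work}\label{sec:related}
The impossibility result of \citet{gpr} was strengthened by \citet[Theorem 4.1]{ross25}. They showed that when labels are noisy, a distribution-free ECE guarantee forces the predictor to concentrate on at most $n^2$ values. On the positive side, guarantees are known for binning without sample splitting \citep{gr} and for isotonic regression \citep{ross26}. \citet{lb} identified support size $n^2$ as the threshold for shrinking CIs. All these results concern a function applied to one test point at a time. A listwise forecast depends on the whole batch and on a secret mask, so our positive results do not contradict the negative ones.

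Dependence of calibration on rank has been observed in recommender systems. \citet{fan} correct the bias caused by selecting top-scoring items, and \citet{sato} fits separate calibrators to groups of ranks. Ranks enter other recent work in different roles. \citet{fhb} build conformal sets for unknown true ranks, \citet{thies} study calibrated distributions over label rankings, and \citet{cb} use neighboring scores to measure the calibration of a fixed predictor. We are not aware of earlier minimax results for probability forecasts conditional on the whole published list.

Several of our tools are classical. The labels $Y_{(r)}$ are concomitants of order statistics \citep{dn}, and the effective dimension $\sqrt m$ is familiar from Bernstein polynomial estimators \citep{vitale}. Randomizing what a procedure sees, so that some information is left unrevealed, is the idea behind randomized selective inference \citep{tt} and data fission \citep{fission}. Estimating a pilot's error with a quadratic statistic is standard for adaptive confidence sets \citep{rv}, and random-sign alternatives are standard in lower bounds \citep{is}. To our knowledge, masked binning and the multi-frequency argument behind the cube-root term are new.

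\section{Conclusion}
We determined the distribution-free minimax error of calibrating a fully ranked list, for all list lengths and all amounts of labeled and unlabeled data. We also found that calibration and consistent CIs have different thresholds, $n^2$ and $n^4$. Three limitations remain. The constant in Theorem~\ref{thm:lower} is far too small for numerical use. Theorem~\ref{thm:ci} settles the threshold for CIs but not their optimal width. Finally, all guarantees average over the ranks, so they say little about the first few items of a long list.

\textbf{Takeaway message.} Distribution-free calibration does not require giving up the ordering of the test set. If the raw scores are withheld, $n$ labels suffice to calibrate a tie-free list of any length $o(n^2)$.

\section{Broader Impact}
Institutions that allocate a scarce resource often have to publish both a queue and a risk estimate for each case. Our results describe when the two can be trusted together. The guarantees do not extend to readers who also see the raw scores, the mask, or repeated runs on the same batch. A person's forecast also depends on the other members of the batch, which may be unacceptable in some applications.

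\appendix
\part*{Appendix}
Except in Appendix~\ref{app:lower}, we work on the quantile scale. Let $U$ be the probability integral transform of the score, randomized by the tie-breaker. It is uniform on $[0,1]$, orders the points in the same way, and determines $f(X)$ almost surely. Put $\eta(u)=\E[Y\mid U=u]$, so that $\eta(U)=\E[Y\mid f(X)]$. The sorted test values of $U$ are $V_1<\dots<V_m$. Recall that $\E V_r=r/(m+1)$ and $\Var(V_r)\le1/(4m)$.

\section{Proofs of results in Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In this subsection, $V=(V_1,\dots,V_m)$ denotes the sorted test scores themselves. We put a prior on $P$, built from three ingredients chosen later:
\begin{itemize}
\item a random distribution function $F$ for $X$, whose density $\varphi$ satisfies $\E\varphi\equiv1$ and $\E\int\varphi^2\le2$;
\item a fixed function $\eta_0:[0,1]\to[3/8,5/8]$;
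\item a number $\delta>0$.
\end{itemize}
Let
\[
K=\Big\lceil\frac1{20\delta}\Big\rceil,\qquad a=\min\Big\{\frac18,\ \frac1{120}\sqrt{\frac Kn}\Big\}.
\]
Cut $[0,1]$ into $K$ equal cells, draw uniform signs $\xi_1,\dots,\xi_K$ independently of each other and of $F$, and set
\[
P(Y=1\mid X=u)=\eta_0(u)+a\xi_b\quad\text{for $u$ in cell $b$}.
\]
Expectations now include the prior, so $\theta_r=\E[Y_{(r)}\mid\Ocal,F,\xi]$. Write $\eps_r=\E|\theta_r-H_r|$ and $\bar\eps=m^{-1}\sum_r\eps_r$. Then $\sup_P\Err_1\ge\bar\eps$.

The likelihood is the product of three factors: the law of the features given $F$, the law of the observed labels given the features and $\xi$, and the law of $H$ given the algorithm's input. Two facts follow.
\begin{enumerate}
\item[(F1)] Given $\Ocal$, the signs are independent of each other and of $(F,V)$, with means $\mu_b=\E[\xi_b\mid\Dcal]$.
\item[(F2)] Given $(\Ocal,V)$, the law of $F$ is its posterior given the $\nt$ features.
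\end{enumerate}
Let $(F',V')$ be a conditionally independent copy of $(F,V)$ given $\Ocal$. The quantity
\[
\mathrm{Loc}(\delta)=\Prob(|V_R-V_R'|\le\delta)
\]
measures how well the list locates the scores. We show that large values of it force an error, and then that small values do too.

\begin{lemma}\label{lem:loc}
If $\mathrm{Loc}(\delta)\ge1/5$, then $\bar\eps\ge a/20$.
\end{lemma}

\begin{proof}
Fix $r$ and let $w_b=\Prob(V_r\in\text{cell }b\mid\Ocal)$. By (F1) and Jensen's inequality, $\eps_r\ge\E|d+a\sum_bw_b\xi_b|$ for some $\Ocal$-measurable $d$. Conditioning on all signs except $\xi_b$ shows that, given $\Ocal$, this absolute value has mean at least $aw_b(1-|\mu_b|)$. Average these bounds with weights $w_b$ to get
\[
\eps_r\ge a\,\E\sum_bw_b^2-a\,\E\sum_bw_b|\mu_b|.
\]
The first expectation is the probability that $V_r$ and $V_r'$ share a cell. Since $V_R$ is marginally uniform, its average over $r$ is at least $\mathrm{Loc}(\delta)-2\delta(K-1)\ge1/10$.

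The second expectation averages over $r$ to $\E\sum_bF_b|\mu_b|$, where $F_b$ is the mass of cell $b$. Condition on $F$ and the features, and suppose cell $b$ holds $n_b$ labeled points. The mean of $|\mu_b|$ is then the total variation distance between the laws of their labels under $\xi_b=\pm1$. All label probabilities lie in $[1/4,3/4]$, so Pinsker's inequality bounds this distance by $4a\sqrt{n_b}$. As $\E\sum_bF_b^2\le2/K$,
\[
\E\sum_bF_b|\mu_b|\le4a\Big(n\,\E\sum_bF_b^2\Big)^{1/2}\le6a\sqrt{n/K}\le\frac1{20}.\qedhere
\]
\end{proof}

\paragraph{The first term of \eqref{eq:rate}.} Take $F$ uniform, $\eta_0\equiv1/2$ and $\delta=2/\sqrt m$. Since $\E(V_r-V_r')^2\le2\Var(V_r)\le1/(2m)$, we have $\mathrm{Loc}(\delta)\ge7/8$. Lemma~\ref{lem:loc} gives
\begin{equation}\label{eq:first}
\sup_P\Err_1\gtrsim\min\{1,m^{1/4}n^{-1/2}\}.
\end{equation}

\paragraph{A prior for the second term.} Let $m^{1/3}\le\sigma\le m^{1/2}$, and assume that $m$ exceeds a sufficiently large universal constant $m_0$. Put
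\[
\gamma=m^{-0.01},\qquad J=\lceil m^{0.03}\rceil,\qquad G=\lceil m^{0.44}\rceil,\qquad\delta=2\sigma/m.
\]

\begin{lemma}\label{lem:freq}
There are $\omega_1,\dots,\omega_J\in[m^{-0.52},2/\sigma]$ such that $\Psi(y)=J^{-1}\sum_j\sin(\omega_jy)$ satisfies
\[
\Psi(y)\ge c\,\one\{y\ge\sigma\}\Big(\frac\sigma y+\frac1{\log m}\Big)-2\gamma\qquad\text{for all integers }1\le y\le m^{0.51},
\]
where $c>0$ is universal.
\end{lemma}

\begin{proof}
Let $s=\sigma$ with probability $1/2$, and otherwise draw $s$ uniformly from $\{2^i\sigma:0\le i\le\log_2m\}$. Given $s$, draw $\omega$ with density $2s(1-s\omega)$ on $[0,1/s]$. Then
\[
\E[\sin(\omega y)\mid s]=\frac{2s}y\Big(1-\frac{\sin(y/s)}{y/s}\Big).
\]
This is nonnegative for $y>0$, and at least $0.3\,s/y$ for $y\ge s$. If $\sigma\le y\le m$, one of the dyadic values of $s$ lies in $(y/2,y]$, so $\E\sin(\omega y)\ge c(\sigma/y+1/\log m)$. Take $J$ independent draws of $\omega$. Since $J\gamma^2\ge m^{0.01}$, Hoeffding's inequality and a union bound give a realization whose averages are within $\gamma$ of their means for all $y\in[m]$. Finally, add $m^{-0.52}$ to each frequency. For $y\le m^{0.51}$, this changes each sine by at most $\gamma$.
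\end{proof}

Cut $[0,1]$ into $G$ equal \emph{segments}, and each segment into $J$ equal \emph{blocks}. On the $j$-th block of every segment, set
\[
\eta_0(u)=\tfrac12+\tfrac18\cos(\omega_jmu).
\]
Let $F$ be uniform within segments, with $\mathrm{Dirichlet}(t,\dots,t)$ segment masses, where $t=\lceil\nt/G\rceil$. Then $\nt\le Gt\le2\nt$, $\E\varphi\equiv1$ and $\E\int\varphi^2\le(t+1)/t\le2$.

\begin{lemma}\label{lem:tilt}
Under this prior, $\mathrm{Loc}(2\sigma/m)\ge0.4-C(\bar\eps+a)\sqrt{\nt}/\sigma$ for a universal constant $C$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Rigidity).} Let $Z(u)=mu-\#\{r:V_r\le u\}$, so that $mV_r=r+Z(V_r)$. Let $\Ecal$ be the event that
\[
\sup_u|Z(u)|\le m^{0.505},\qquad|Z(u)-Z(v)|\le m^{0.29}\ \text{ whenever $u,v$ lie in the same segment}.
\]
We claim that $\Prob(\Ecal^c)\le m^{-3}$. The segment masses and their partial sums are distributed as order statistics of $Gt-1\ge m-1$ uniform variables, so their tails are binomial tails. By Bernstein's inequality, outside probability $e^{-\Omega(m^{0.01})}$, each segment mass is within $m^{0.285}/m$ of $1/G$ and $\sup_u m|F(u)-u|\le m^{0.505}/3$. Given such an $F$, the test count in an interval is binomial, with mean $O(m^{0.56})$ if the interval lies within a segment. With the same failure probability, it deviates from its mean by at most $m^{0.285}$ in that case, and by at most $m^{0.505}/3$ in general. A union bound over a grid of mesh about $1/m$ that includes the segment endpoints, together with monotonicity of the counts, proves the claim. Define $Z'$ and $\Ecal'$ from $V'$ in the same way.

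Now fix a segment with left endpoint $x\in[1/4,3/4]$, and put $\Delta=Z'(x)-Z(x)$. This is an integer with $|\Delta|\le m$. We have $\Var Z(x)\le m/4+m^2/(4Gt)\le m/2$. Hence $\E\Delta^2\le m$, and
\begin{equation}\label{eq:cheb}
\Prob(|\Delta|>10\sqrt m)\le0.01.
\end{equation}

\textbf{Step 2 (Reading off phases).} Let $I_j$ be the set of ranks $r$ such that $r/m$ lies in the middle third of block $j$ of this segment. Then $|I_j|\ge m/(4GJ)\asymp m^{0.53}$. Define
\[
\zeta_j=\frac{16}{|I_j|}\sum_{r\in I_j}\big(\eta_0(V_r)-\tfrac12\big)e^{-i\omega_jr},\qquad h_j=\frac{16}{|I_j|}\sum_{r\in I_j}\big(H_r-\tfrac12\big)e^{-i\omega_jr},
\]
and define $\zeta_j'$ from $V'$. Always $|\zeta_j|\le2$ and $|h_j|\le8$. On $\Ecal$, for $r\in I_j$, the score $V_r$ lies in block $j$ and $mV_r=r+Z(x)+O(m^{0.29})$. Writing the cosine as a sum of two exponentials and summing a geometric series gives
\[
\zeta_j=e^{i\omega_jZ(x)}+O\Big(\frac1{|I_j|\omega_j}+\omega_jm^{0.29}\Big)=e^{i\omega_jZ(x)}+O(\gamma).
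\]
Here we used $m^{-0.52}\le\omega_j\le2m^{-1/3}$. Thus $\Lambda:=J^{-1}\sum_j\mathrm{Im}(\overline{\zeta_j}\zeta_j')$ satisfies $|\Lambda|\le4$ always, and
\begin{equation}\label{eq:Lambda}
\Lambda=\Psi(\Delta)+O(\gamma),\qquad|\Delta|\le m^{0.51}\qquad\text{on }\Ecal\cap\Ecal'.
\end{equation}

\textbf{Step 3 (Calibration bounds a correlation).} Let $S=\mathrm{sign}(F(x)-F'(x))$, $z_j=\E[\zeta_j\mid\Ocal,F]$ and $z_j'=\E[\zeta_j'\mid\Ocal,F']$. By (F1), $\E[\eta_0(V_r)\mid\Ocal,F]$ is within $a$ of $\theta_r$. Therefore
\[
\E|z_j-h_j|\le\frac{16}{|I_j|}\sum_{r\in I_j}(\eps_r+a).
\]
Conditional independence gives $\E[S\overline{\zeta_j}\zeta_j']=\E[S\overline{z_j}z_j']$, and symmetry gives $\E[S|h_j|^2]=0$. Also $\big|\overline{z_j}z_j'-|h_j|^2\big|\le2|z_j-h_j|+8|z_j'-h_j|$. It follows that
\begin{equation}\label{eq:corr}
\E[S\Lambda]\le e_x:=\frac{160}J\sum_{j=1}^J\frac1{|I_j|}\sum_{r\in I_j}(\eps_r+a).
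\end{equation}
The sets $I_j$ are disjoint across blocks and segments, so $G^{-1}\sum_xe_x\le640(\bar\eps+a)$.

\textbf{Step 4 (The correlation detects displacement).} Put $L=Gt+\nt-1\asymp\nt$. By (F2), given $(\Ocal,V,V')$, the variables $F(x)$ and $F'(x)$ are independent, with laws $\mathrm{Beta}(\kappa,L+1-\kappa)$ and $\mathrm{Beta}(\kappa',L+1-\kappa')$. The integer $\kappa$ equals $Gtx$ plus the number of features at most $x$. The two copies share $\Dcal$, so $\kappa-\kappa'=\Delta$. All four Beta parameters are at least $Gt/4\ge(L+1)/8$.

Let $g=\E[S\mid\Ocal,V,V']$ and suppose $\Delta>0$. Represent $F(x)$ and $F'(x)$ as order statistics of two independent uniform samples of size $L$. Let $W$ count the points of the second sample among the lowest $q=\kappa+\kappa'-1$ points of the merged sample. Then $F(x)>F'(x)$ if and only if $W\ge\kappa'$. Since $W$ and $q-W$ have the same law,
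\[
g=\Prob(W\ge\kappa')-\Prob(W\ge\kappa)=\sum_{w=\kappa'}^{\kappa-1}\binom Lw\binom L{q-w}\Big/\binom{2L}q.
\]
The sum runs over the $\Delta$ values closest to $q/2$, and $q/(2L)\in[1/9,8/9]$. By Stirling's formula, every term is $O(L^{-1/2})$, and the terms with $|w-q/2|\le5\sqrt L$ are $\Omega(L^{-1/2})$. The case $\Delta\le0$ follows by symmetry. So $g$ has the sign of $\Delta$, and
\[
|g|\lesssim|\Delta|/\sqrt{\nt}\ \text{ always},\qquad|g|\gtrsim|\Delta|/\sqrt{\nt}\ \text{ if }|\Delta|\le10\sqrt m.
\]
Combine this with \eqref{eq:Lambda} and Lemma~\ref{lem:freq}, noting that $\Psi$ is odd. When $|\Delta|\ge\sigma$, the term $c/\log m$ absorbs the $O(\gamma)$ errors, because $m\ge m_0$. Hence, on $\Ecal\cap\Ecal'$,
\[
g\Lambda\ge\frac\sigma{\sqrt{\nt}}\Big(c'\,\one\{\sigma\le|\Delta|\le10\sqrt m\}-O(\gamma)\Big)
\]
for a universal $c'>0$. The complement of $\Ecal\cap\Ecal'$ contributes $O(m^{-2}/\sqrt{\nt})$ to $\E[g\Lambda]$. As $\Lambda$ is a function of $(V,V')$, we have $\E[g\Lambda]=\E[S\Lambda]$. Now \eqref{eq:cheb} and \eqref{eq:corr} give
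\[
\Prob(|\Delta|\ge\sigma)\le0.02+O\big(e_x\sqrt{\nt}/\sigma\big).
\]

\textbf{Step 5 (Averaging).} Suppose $r/m$ lies in the segment, at distance more than $m^{-0.495}$ from both ends. On $\Ecal\cap\Ecal'\cap\{|\Delta|<\sigma\}$, we have $m|V_r-V_r'|\le\sigma+2m^{0.29}\le2\sigma$. Each segment has $(1-o(1))m/G$ such ranks, and $(1/2+o(1))G$ segments have $x\in[1/4,3/4]$. Summing over them and using the bound on $\sum_xe_x$ proves the lemma.
\end{proof}

\paragraph{The second term of \eqref{eq:rate}.} With $C$ from Lemma~\ref{lem:tilt}, put
\[
C_0=\max\{1,10C\},\qquad\tau=\Big(\frac m{n\sqrt{\nt}}\Big)^{1/3},\qquad\sigma=C_0\Big(\frac{m\nt}n\Big)^{1/3}\ge m^{1/3}.
\]
Then $\sigma/\sqrt{\nt}=C_0\tau$ and $\sqrt{m/(n\sigma)}=\tau/\sqrt{C_0}$. If $m\le m_0$ or $\sigma>\sqrt m$, then $\tau\lesssim m^{1/4}n^{-1/2}$, and \eqref{eq:first} already proves the theorem.

Otherwise, use the second prior. Here $\tau\le1$ and $m/(40\sigma)\le K\le m/\sigma$, so $a\le\tau$ and $a\asymp\tau$. If $\bar\eps\le\tau$, Lemma~\ref{lem:tilt} gives $\mathrm{Loc}(\delta)\ge0.4-2C/C_0\ge1/5$, and Lemma~\ref{lem:loc} gives $\bar\eps\ge a/20$. So $\bar\eps\gtrsim\tau$ in either case. Together with \eqref{eq:first}, this proves the theorem.\qed

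\subsection{Proof of Theorem~\ref{thm:ps}}\label{app:ps}
Since the score is nonatomic, $U$ is a function of $f(X)$. Cut $[0,1]$ into $K$ equal cells. Let $b(u)$ be the cell containing $u$, and let $b_r=b(r/(m+1))$. Since $V_R$ is uniform, Chebyshev's inequality with $\delta=(Km)^{-1/3}$ gives
\begin{equation}\label{eq:miss}
\Prob(b(V_R)\ne b_R)\le2\delta K+\frac1{4m\delta^2}\le3\Big(\frac K{\sqrt m}\Big)^{2/3}.
\end{equation}

\paragraph{Part (a).} Choose $K$ with $K/n^2\to\infty$ and $K/\sqrt m\to0$. Draw independent uniform variables $T_1,\dots,T_K$. Let $P^T$ have the same feature distribution as $P$ and the deterministic labels $Y=\one\{T_{b(U)}<\eta(U)\}$.

Let $\bar\eta_b$ be the mean of $\eta$ on cell $b$. For fixed $T$, the number $y_r=\one\{T_{b_r}<\bar\eta_{b_r}\}$ is a constant, so under $P^T$ the conditional mean $\theta_r$ predicts $Y_{(r)}$ at least as well as $y_r$ does. Averaging over $T$,
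\[
\E(Y_{(R)}-\theta_R)^2\le\E(Y_{(R)}-y_R)^2\le\Prob(b(V_R)\ne b_R)+\int_0^1|\eta(u)-\bar\eta_{b(u)}|\,du.
\]
The first term vanishes by \eqref{eq:miss}. The second vanishes because cell averages of a fixed integrable function converge to it in $L^1$. The CI is valid under every $P^T$, so under the mixture over $T$ we get $\Prob(Y_{(R)}\in S_R)\ge1-\alpha-o(1)$.

With probability at least $1-(n+1)^2/K$, the $n$ labeled points and the test point of rank $R$ lie in distinct cells. In that case, given $R$ and all scores, their $n+1$ labels have the same joint law under the mixture as under $P$. The event $\{Y_{(R)}\in S_R\}$ involves no other labels, so its probability changes by $o(1)$ on passing to $P$.

\paragraph{Part (b).} Restrict to a subsequence on which $m/n^4$ is bounded below, and let $\beta=(1-2\alpha)/10$. Take $K=\lfloor\kappa n^2\rfloor$, with a constant $\kappa>0$ so small that \eqref{eq:miss} is at most $\beta$. For uniform signs $\xi_b$, let $P^\xi$ have the same feature distribution as $P$ and regression function $1/2+a\xi_{b(U)}$. The $\chi^2$ divergence of the mixture law of the algorithm's input from its law under $P$ is
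\[
\E_{\xi,\xi'}\big(1+4a^2\langle\xi,\xi'\rangle/K\big)^n-1\le\exp(8a^4n^2/K)-1,
\]
where $\xi'$ is an independent copy of $\xi$. Fix a constant $a\in(0,1/2)$ so small that the total variation distance is at most $\beta$ for all large $n$.

Under $P^\xi$, Jensen's inequality gives $\E|\theta_R-1/2-a\xi_{b_R}|\le2a\beta$. So $|\theta_R-1/2|\ge a/2$ with probability at least $1-4\beta$. Hence $C_R$ contains a point at distance at least $a/2$ from $1/2$ with probability at least $1-\alpha-4\beta$ under the mixture, and at least $1-\alpha-5\beta$ under $P$. Under $P$, it also contains $\theta_R=1/2$ with probability at least $1-\alpha$. Therefore $\E|C_R|\ge(a/2)(1-2\alpha-5\beta)=a(1-2\alpha)/4$.\qed

\section{Proofs of results in Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We may assume $m\le n^2$, since otherwise the bound exceeds $1$. Put $\nu=m/B\ge1$. The choice of parameters gives
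\begin{equation}\label{eq:params}
n_*\ge\nt/2,\qquad\nu/s\le4m/n,\qquad B\gtrsim\sqrt{k+1},\qquad\text{and either $\nu=1$ or $s\le2$.}
\end{equation}
The true bin masses $p=(p_1,\dots,p_B)$ are spacings of uniform order statistics, so $p\sim\mathrm{Dirichlet}(t,\dots,t)$. Given the counts $(c^0,u)$, we therefore have $p\sim\mathrm{Dirichlet}(n_*\widehat p)$. Given $p$, the interior labeled points are independent draws from their respective bins. This is the Markov property of order statistics, used for binning by \citet[Lemma 2]{gr}. It still holds given $\Fcal=\sigma(p,c^0,u)$, because the counts depend on the labeled points only through $p$.

\paragraph{Step 1 (The target).} The forecasts are functions of $(\Dcal,c^0)$. By Jensen's inequality, it suffices to bound the error with $\theta_r$ replaced by $\widetilde\theta_r=\E[Y_{(r)}\mid\Dcal,\pi,c^0]$. The test points with their labels and mask indicators are exchangeable. So $\pi$ is independent of their sorted sequence and can be dropped from the conditioning.

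Given $(\Dcal,c^0)$, the masked counts are $\mathrm{Multinomial}(k,p)$. Given these too, the test points in each bin form an i.i.d.\ sample from that bin. Let $e(b,j,c)$ be the mean label of the $j$-th lowest of $c$ independent draws from bin $b$, and define $P_r$ like $Q_r$, with $p$ in place of $\widehat p$. Then $\widetilde\theta_r=\sum P_r\,e$. Writing $\bar e=\E[\widehat e\mid\Fcal]$,
\[
\widetilde\theta_r-H_r=\underbrace{\sum(P_r-Q_r)\,e}_{A_r}+\underbrace{\sum Q_r\,(e-\bar e)}_{A_r'}+\underbrace{\sum Q_r\,(\bar e-\widehat e)}_{A_r''},
\]
with all sums over $(b,j,c)$. Below, a subscript $<b$ or $>b$ denotes a sum over the corresponding bins. Let $Q^b$ and $P^b$ be the trinomial laws of $(M_{<b},M_b)$ under $\widehat p$ and $p$. For $1\le j\le c$,
\begin{equation}\label{eq:address}
Q_r(b,j,c)=Q^b(r-c^0_{<b}-j,\ c-c_b^0),
\end{equation}
and likewise for $P_r$.

\paragraph{Step 2 (The cost of imputation).} By Pinsker's inequality, $A_r^2\le\KL(Q_r\|P_r)/2$. Let $\phi(v,w)=v\log(v/w)-v+w$, which is nonnegative and homogeneous of degree one. Summing \eqref{eq:address} over the ranks gives
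\[
\sum_r\KL(Q_r\|P_r)=\sum_b\sum_{x,y}(c_b^0+y)\,\phi\big(Q^b(x,y),P^b(x,y)\big).
\]
Let $D_b$ be the KL divergence of $(\widehat p_{<b},\widehat p_b,\widehat p_{>b})$ from $(p_{<b},p_b,p_{>b})$. Then $\sum_{x,y}\phi(Q^b,P^b)=kD_b$. Moreover, $yQ^b(x,y)$ equals $k\widehat p_b$ times the probability of $(x,y-1)$ in $k-1$ trials, and similarly for $P^b$. Thus
\[
\sum_{x,y}y\,\phi(Q^b,P^b)=k\,\phi(\widehat p_b,p_b)+k(k-1)\widehat p_bD_b\le k(1+k\widehat p_b)D_b.
\]
For a nonempty set $I$ of bins, put $v=n_*\widehat p_I\ge2$. Given the counts, $1/p_I$ has mean $(n_*-1)/(v-1)$. By Jensen's inequality, $\widehat p_I\log(\widehat p_I/p_I)$ has conditional mean at most $\widehat p_I/(v-1)\le2/n_*$. Hence $\E[D_b\mid c^0,u]\le6/n_*$. Since $\sum_b(c_b^0+1+k\widehat p_b)=m+B\le2m$,
\begin{equation}\label{eq:A1}
\E A_R^2\le6k/n_*\le12k/\nt.
\end{equation}

\paragraph{Step 3 (Bias and variance of the estimates).} Write $\widehat\E$ for expectation over the imputed counts $M$ alone, and recall that $c_b=c_b^0+M_b$. Let
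\[
\rho_b=\max_xQ^b(x\mid M_b),\qquad v(c)=\min\{1,c/s\}.
\]
If $c\le s$, then $\bar e(b,j,c)=e(b,j,c)$. If $c>s$, then $\bar e(b,j,c)$ is the mean label of bin $b$, so $\sum_{j=1}^c(e-\bar e)(b,j,c)=0$. In $A_r'$ we may therefore subtract $Q^b(r-c^0_{<b},c-c_b^0)$ from the weight \eqref{eq:address}. The conditional law $Q^b(\cdot\mid M_b)$ is binomial, hence unimodal, so shifting it by $j$ changes it by at most $2j\rho_b$ in $\ell_1$. Since $|A_r'|\le1$,
\[
\sum_r(A_r')^2\le\sum_r|A_r'|\le2\sum_b\widehat\E\big[c_b^2\,v(c_b)\,\rho_b\big].
\]

Given $\Fcal$, estimates from different bins are independent, and $\widehat e(b,j,c)$ has variance at most $v(c)$. Also $\sum_{j,c}Q_r(b,j,c)\le\widehat\E[c_b\rho_b]$ by \eqref{eq:address}. Applying the Cauchy--Schwarz inequality within each bin,
\[
\sum_r\E[(A_r'')^2\mid\Fcal]\le\sum_b\widehat\E[c_b\rho_b]\sum_{r,j,c}Q_r(b,j,c)v(c)=\sum_b\widehat\E[c_b\rho_b]\;\widehat\E[c_bv(c_b)].
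\]
Let $\|\cdot\|_q$ be the $L^q$ norm over all the randomness, including $M$. H\"older's inequality gives
\begin{equation}\label{eq:A2}
\E\big[(A_R')^2+(A_R'')^2\big]\le\frac3m\sum_b\|\rho_b\|_2\,\|c_b\|_4\,\|c_bv(c_b)\|_4.
\end{equation}

\paragraph{Step 4 (Moments).} As $\widehat p$ is a conditional mean of $p$, we have $\|\widehat p_b\|_8\le\|p_b\|_8\lesssim1/B$. A binomial variable with mean $\mu$ has $L^8$ norm $O(1+\mu)$, so $\|c_b\|_8\lesssim\nu$. In both cases of \eqref{eq:params}, it follows that $\|c_bv(c_b)\|_4\lesssim\nu/s$.

For $1<b<B$, the law $Q^b(\cdot\mid M_b)$ is $\mathrm{Binomial}(k-M_b,z)$ with $z=\widehat p_{<b}/(1-\widehat p_b)$. Hence $\rho_b^2\lesssim1/((k-M_b+1)z(1-z))$. Using $\widehat\E[1/(k-M_b+1)]\le1/((k+1)(1-\widehat p_b))$, we get
\[
\widehat\E\rho_b^2\lesssim\frac1{k+1}\Big(\frac1{\widehat p_{<b}}+\frac1{\widehat p_{>b}}\Big).
\]
By Jensen's inequality,
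\[
\E\frac1{\widehat p_{<b}}\le\E\frac1{p_{<b}}=\frac{Bt-1}{(b-1)t-1}\le\frac{2B}{b-1},
\]
and similarly for $\widehat p_{>b}$. For the two end bins we use $\rho_b\le1$. Altogether, $\sum_b\|\rho_b\|_2\lesssim1+B/\sqrt{k+1}\lesssim B/\sqrt{k+1}$. So \eqref{eq:A2} is at most a constant times
\[
\frac1m\cdot\frac B{\sqrt{k+1}}\cdot\frac{\nu^2}s=\frac\nu{s\sqrt{k+1}}\le\frac{4m}{n\sqrt{k+1}}.
\]
Together with \eqref{eq:A1}, this proves the first claim. For the stated $k$, both terms are $O\big(\sqrt m/n+(m/(n\sqrt{\nt}))^{2/3}\big)$. Since also $\Err_2\le1$, the second claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:ci}}\label{app:ci}
When $m<n$, Theorem~\ref{thm:upper} and Markov's inequality give a CI of width $O(n^{-1/6}/\alpha)$. For finitely many $n$ we may output $[0,1]$. So assume that $m\ge n$ and that $n$ is large. Since $m=o(n^4)$, we can choose integers $\lambda=\lambda_n\to\infty$ with $\lambda\le m^{1/8}$ and $\lambda^2\sqrt m=o(n^2)$. Put
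\[
d=\lfloor\sqrt m/\lambda^2\rfloor,\qquad w=\lambda d,\qquad\ell=\lceil m/\lambda\rceil,\qquad K=\lfloor(m-2\ell-w)/d\rfloor.
\]
Then $d\ge\lambda$ and $K\asymp\lambda^2\sqrt m=o(n^2)$.

\paragraph{Construction.} Draw a secret $S$ uniformly from $\{0,\dots,w-1\}$. Take the cut points $W_c=V_{\ell+S+cd}$ for $0\le c\le K$, and call $(W_{c-1},W_c]$ cell $c$. Membership in a cell can be decided by comparing scores and tie-breakers.

On the first half of the labeled data, fit a histogram regression $\widehat h$ of $Y$ on $f(X)$ with $B_0=\lceil n^{1/4}\rceil$ bins of equal width. Let $h_c\in[0,1]$ be its value at the cut point $W_c$. The centers of the intervals are
\[
H_r=\frac1w\sum_{s=0}^{w-1}h_{\lceil(r-\ell-s)/d\rceil}\qquad\text{for }\ell+w\le r\le\ell+Kd,
\]
and $H_r=1/2$ for the other $O(m/\lambda)$ ranks. On the remaining $n'\asymp n$ labeled points, compute
\[
\widehat T=\frac K{n'(n'-1)}\sum_{i\ne j}\sum_{c=1}^K\one\{U_i,U_j\in\text{cell }c\}(Y_i-h_c)(Y_j-h_c).
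\]
With $\widehat T_+=\max\{\widehat T,0\}$ and a sufficiently large universal constant $C_1$, output $C_r=[H_r-\Gamma,H_r+\Gamma]$, where
\[
\Gamma=\frac2\alpha\Big(\widehat T_+^{1/2}+\beta_n\Big),\qquad\beta_n=C_1\Big(\lambda^{-1/2}+\big(n^{-1}+Kn^{-2}\big)^{1/4}\Big)\to0.
\]

\paragraph{Step 1 (The shift stays hidden).} Given $S=s$, the spacings of $W=(W_0,\dots,W_K)$ in $[0,1]$ have the law
\[
\mathrm{Dirichlet}(\ell+s,\ d,\dots,d,\ m+1-\ell-s-Kd).
\]
This is an exponential family in $s$. Both end parameters are at least $\ell$, so the second derivative of its log-partition function, a sum of two trigamma values, is $O(1/\ell)$. Any two of these laws are therefore at KL divergence $O(w^2/\ell)=O(1/\lambda)$, and the same bound holds for the mutual information of $S$ and $W$. Let $\chi$ be the total variation distance between the law of $S$ given $W$ and the uniform law. Pinsker's inequality gives $\E\chi\lesssim\lambda^{-1/2}$.

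\paragraph{Step 2 (Reduction to cell means).} Let $p_c$ be the length of cell $c$, let $\bar\eta_c$ be the mean of $\eta$ on it, and put
\[
g_c=\bar\eta_c-h_c,\qquad T=K\sum_cp_c^2g_c^2.
\]
For $1\le i\le Kd$, let $y_i=\E[Y_{(\ell+S+i)}\mid W,S]$. Given $(W,S)$, the $d-1$ test points inside a cell form an i.i.d.\ sample from it. Hence $y_i$ depends only on $W$, and the sum of $y_i$ over $(c-1)d<i\le cd$ is within $1$ of $d\bar\eta_c$. As before, $\pi$ is independent of the sorted sample, so for $\ell+w\le r\le\ell+Kd$,
\[
\widetilde\theta_r:=\E[Y_{(r)}\mid\Dcal,\pi,W]=\sum_s\Prob(S=s\mid W)\,y_{r-\ell-s}.
\]
Replacing the weights by $1/w$ changes this sum by at most $\chi$. A window of $w$ consecutive positions consists of whole cells and at most $2d$ further positions. Each cell lies in at most $w$ windows. Therefore
\[
\frac1m\sum_{r=1}^m|\widetilde\theta_r-H_r|\le\frac dm\sum_c|g_c|+\chi+O(1/\lambda)\le\sqrt T+\sum_c\Big|p_c-\frac dm\Big|+\chi+O(1/\lambda),
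\]
where the last step uses $\sum_cp_c|g_c|\le\sqrt T$. Since $p_c\sim\mathrm{Beta}(d,m+1-d)$, we have $\E\sum_c|p_c-d/m|\lesssim d^{-1/2}\le\lambda^{-1/2}$.

\paragraph{Step 3 (Coverage).} Given $W$ and $\widehat h$, the variable $\widehat T$ is a U-statistic of order two with mean $T$. The variance formula for U-statistics gives
\begin{equation}\label{eq:ustat}
\E(\widehat T-T)^2\lesssim\frac{K^2}n\,\E\sum_cp_c^3+\frac{K^2}{n^2}\,\E\sum_cp_c^2\lesssim\frac1n+\frac K{n^2}.
\end{equation}
Since $|T^{1/2}-\widehat T_+^{1/2}|\le|T-\widehat T|^{1/2}$, Step 2 yields
\[
\frac1m\sum_r|\widetilde\theta_r-H_r|\le\widehat T_+^{1/2}+Z,\qquad\text{where }Z\ge0\text{ and }\E Z\le\beta_n\text{ for all }f,P.
\]
The published object $\Ocal$ is a function of $(\Dcal,\pi,W)$, and it determines $H$ and $\Gamma$. By the inequalities of Markov and Jensen,
\[
\Prob(\theta_R\notin C_R)\le\E\frac{|\theta_R-H_R|}\Gamma\le\E\frac{|\widetilde\theta_R-H_R|}\Gamma\le\frac\alpha2+\frac{\alpha\,\E Z}{2\beta_n}\le\alpha.
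\]

\paragraph{Step 4 (Consistency).} By \eqref{eq:ustat}, it suffices to show that $\E T\to0$ for fixed $f$ and $P$. We have
\[
T\le\sum_cp_cg_c^2+\sum_cp_c(Kp_c-1)_+.
\]
Since $K\E p_c\le1$, the second sum has mean $O(d^{-1/2})$ by the Cauchy--Schwarz inequality. View $\widehat h$ as a function of $U$. It is nonconstant on at most $B_0$ cells, whose total length is at most $(B_0\sum_cp_c^2)^{1/2}$ and so has mean $O(\sqrt{B_0/K})=o(1)$. By Jensen's inequality, the other cells contribute at most $\int(\widehat h-\eta)^2$ to the first sum. Histogram regression is consistent in mean square for every distribution on $[0,1]\times\{0,1\}$ when $B_0\to\infty$ and $B_0/n\to0$ \citep[Theorem 4.2]{gkkw}. So this integral has vanishing mean, and $\E|C_R|=2\,\E\Gamma\to0$.\qed

\end{document}
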